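# Approximation ratios for robust regression at a fixed error tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression via error tolerance asks for the linear model that leaves the fewest data items outside a corridor of given width. The problem is hard to approximate in the worst case. In this paper we ask how much of the hardness remains when the predictors are random and only the responses are chosen by an adversary. For $n$ items with $d$ independent sub-Gaussian variables, we give a polynomial-time algorithm that leaves out $O(d+k\log(en/k))$ items when the best model leaves out $k$, without widening the corridor. For Gaussian predictors and $n=d^\theta$, the ratio drops to $6$ when $\theta>2$ and to $30/7$ when $\theta>4$, up to an arbitrarily small additive fraction of the items. It continues down an explicit sequence with limit $2$. We prove matching lower bounds against low-degree tests and statistical query algorithms, both for the logarithm and for every constant in the sequence.

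**Keywords** Robust Regression · Maximum Consensus · Approximation Algorithms · Low-Degree Lower Bounds

## 1 Introduction

Björklund et al. (2022) base their robust regression method, SLISE, on finding the largest subset of items that a linear model fits within an error tolerance $\varepsilon$. They show that this problem is hard to approximate (their Theorem 2), yet their algorithm finds good solutions in experiments. They also derive an approximation ratio of $O(\log n)$ (their Theorem 5). That ratio, however, applies to the global optimum of a non-convex smoothed loss, and at a different, data-dependent tolerance.

Worst-case hardness proofs encode a combinatorial problem in the predictors. This suggests the following question: *if the predictors are random but the responses are arbitrary, what approximation ratio can be reached in polynomial time at the requested tolerance?*

Estimating the coefficients accurately does not answer the question. The responses may place many items arbitrarily close to the edge of the optimal corridor, and a model very near the optimum can lose all of them.

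We measure a model by its number of outliers and write $\mathrm{OPT}$ for the smallest possible number. The answer depends on the number of items per dimension, as shown in Table 1.

**Table 1** Approximation ratios for Gaussian predictors and $n=d^\theta$. The ratios are attained in polynomial time up to an additive $\eta n$, for any fixed $\eta>0$. They are matched by lower bounds for low-degree tests and statistical queries

| Number of items | Ratio |
|---|---|
| $1<\theta<2$ | $\Theta(\log(en/\mathrm{OPT}))$ |
| $2<\theta<4$ | $6$ |
| $4<\theta<6$ | $30/7$ |
| $2h<\theta<2h+2$ | $K_h=2\big/\big(1-\frac{(2h)!!}{(2h+1)!!}\big)$ |

### 1.1 Related work

For arbitrary data, the smallest number of violated linear relations can be approximated within a factor $d+1$ (Amaldi and Kann 1998), and any constant factor is NP-hard (Arora et al. 1997). Chin et al. (2018) give further hardness results under the name *maximum consensus*.

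With Gaussian predictors and $\varepsilon=0$, least absolute deviations finds the optimum exactly when the fraction of outliers is small (Candès and Tao 2005; Dwork et al. 2007). Extensions to noisy inliers (Karmalkar and Price 2019) bound the error in the coefficients, which does not control the number of outliers at a given $\varepsilon>0$.

The closest results concern agnostic learning of halfspaces. This is the special case of responses $\pm(\varepsilon+1)$ with very large $\varepsilon$. For Gaussian predictors it has constant-factor algorithms (Awasthi et al. 2017; Diakonikolas et al. 2018), and even ratios arbitrarily close to one (Daniely 2015; Diakonikolas et al. 2021a). The hypercube is treated by Chandrasekaran et al. (2025) and, with near-optimal error, in arXiv:2612.31815. For partial halfspace classifiers under log-concave distributions, Diakonikolas et al. (2026) obtain a polylogarithmic factor from two moments and a constant factor from four. We claim nothing new for halfspaces. In our problem every item carries its own thresholds, and the lower bounds show that this changes the attainable ratios.

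Several of our tools have earlier sources. Downweighting items of high leverage goes back to Blum et al. (1998) and Dunagan and Vempala (2004). Diakonikolas et al. (2021c) combine rescaling with the ellipsoid method for regression under Massart noise. Refining a direction through the moment tensors of subsets of the data is the approach of Diakonikolas et al. (2025), and our pruning step uses a packing argument of Diakonikolas et al. (2021b). The lower bounds use the hidden-direction construction of Diakonikolas et al. (2017), in the single-index form of Damian et al. (2024).

### 1.2 Contributions

We give a logarithmic approximation at the requested tolerance for sub-Gaussian predictors (Theorem 1) and extend it to leverage points (Corollary 1). For Gaussian predictors we reach the ratios $K_h$ (Theorem 2). To our knowledge these are the first dimension-free ratios for arbitrary responses and tolerances.

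We then prove matching lower bounds (Theorem 3). These are unconditional for low-degree tests and statistical query algorithms. For general polynomial-time algorithms they are evidence, not proof.

### 1.3 Organisation

Section 2 defines the problem. The logarithmic ratio is derived in Sect. 3 and the constant ratios in Sect. 4. The lower bounds follow in Sect. 5, and Sect. 6 concludes.

## 2 Problem definition

The data are a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$ and a vector $Y$ with entries $y_i$. We write $X_S$ for the rows in $S\subseteq[n]$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A standard normal variable is denoted by $G$ and its density by $\varphi$.

**Problem 1** Given $X$, $Y$, a tolerance $\varepsilon\ge0$ and a budget $t\in[0,\infty]$, find $\alpha\in\mathbb R^d$ with $\|\alpha\|_1\le t$ minimising
$$\mathrm{out}(\alpha)=|\{i\in[n]:|y_i-\alpha^\top x_i|>\varepsilon\}|.$$

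This is the constrained problem of Björklund et al. (2022, Eq. (2) and Theorem 1), without their rule for breaking ties. We call $\alpha$ *feasible* if $\|\alpha\|_1\le t$.

### 2.1 Random predictors

The predictors are *Gaussian* if the entries of $X$ are independent standard normal variables. They are *sub-Gaussian* if $x_i=A\xi_i$, where $A$ is an unknown invertible matrix and all entries of the $\xi_i$ are independent, with mean zero, variance one and sub-Gaussian norm at most a fixed constant. To allow an intercept, the first entry of every $\xi_i$ may instead equal one.

Our upper bounds hold on an event that depends only on $X$. Hence $Y$, $\varepsilon$ and $t$ may be chosen after seeing $X$.

### 2.2 Numeric precision

Inputs are rational, and "poly" means polynomial in their bit length. Continuous random entries are understood to be rounded to $O(\log n)$ bits. The probabilistic estimates below hold with room to spare, so this rounding does not affect them.

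For $\delta>0$ let
$$V(\alpha)=\{i:|y_i-\alpha^\top x_i|>\varepsilon+2\delta\}.$$

**Lemma 1** *One can compute $R\ge1$ and $\delta\in(0,1)$, with $\log(R/\delta)\le\mathrm{poly}$, such that the following hold. Some optimal model $\alpha^*$ has $\|\alpha^*\|\le R$. From any $\alpha$ with $\|\alpha\|_1\le t+\delta$, linear programming yields a feasible model with at most $|V(\alpha)|$ outliers.*

**Proof** For $S\subseteq[n]$, minimise $s\ge0$ subject to $\|\alpha\|_1\le t+s$ and $|y_i-\alpha^\top x_i|\le\varepsilon+s$ for $i\in S$. This is a linear program of polynomial size. Its value and some optimal point therefore have polynomial bit length, uniformly in $S$ (Schrijver 1986, Ch. 10). This gives $R$, and a $\delta$ for which every value at most $2\delta$ is zero. For the last claim take $S=[n]\setminus V(\alpha)$. □

We fix these $R$, $\delta$ and $\alpha^*$. The items within tolerance of $\alpha^*$ are the *inliers*. Given $\alpha$, define the *signed predictors* $z_i=\mathrm{sign}(y_i-\alpha^\top x_i)\,x_i$ for $i\in V(\alpha)$. Both algorithms rest on the implication
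$$i\in V(\alpha)\ \text{ and }\ |y_i-\alpha'^\top x_i|\le\varepsilon+\delta\quad\Longrightarrow\quad z_i^\top(\alpha'-\alpha)>\delta.\tag{1}$$
In particular, all but $\mathrm{OPT}$ of the signed predictors have a positive inner product with $\alpha^*-\alpha$.

## 3 Logarithmic approximation

We look for a weighted sum of the signed predictors that has a positive inner product with $\alpha^*-\alpha$. The plain sum may fail, because in some directions a few items outweigh the rest. For random predictors there are only logarithmically many such directions, and reweighting can repair them.

### 3.1 Spread predictors

**Definition 1** Let $k,m,r$ be positive integers with $m$ even and $m\ge512rk$, and let $\Theta$ be positive definite. The matrix $X$ is *$(k,m,r,\Theta)$-spread* if

- (S1) $X_B^\top X_B\preceq\Theta/8$ whenever $|B|\le k$, and
- (S2) $X_S^\top X_S-2\Theta$ has at most $r$ negative eigenvalues whenever $|S|\ge m/2$.

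**Lemma 2** *For sub-Gaussian predictors there is a constant $C$ with the following property. Let $k\in[n]$, $L=\log(en/k)$, $r=\lceil CL\rceil$ and $m=2\lceil C(d+rk)\rceil$. If $m\le n$, then with probability $1-O(n^{-2})$ the matrix $X$ is $(k,m,r,\Theta)$-spread for $\Theta=\frac{m}{32n}X^\top X$.*

**Proof** The claim is invariant under invertible linear maps, so we take $A=I$.

With probability at least $1-2e^{-cs^2}$, an $N\times d$ matrix with independent isotropic sub-Gaussian rows has all singular values within $O(\sqrt d)+s$ of $\sqrt N$ (Vershynin 2012, Theorem 5.39). Apply this to $X$ and to the at most $e^{kL}$ matrices $X_B$ with $|B|=k$. Since $kL\ge\log n$, with probability $1-O(n^{-2})$,
$$\tfrac n2I\preceq X^\top X\preceq2nI,\qquad \max_{|B|\le k}\|X_B\|^2=O(d+kL).\tag{2}$$
Thus $\Theta/8\succeq(m/512)I$, which gives (S1) for large $C$. Also $2\Theta\preceq(m/8)I$. With $N=m/2$, condition (S2) therefore follows from
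$$X_S^\top X_S\text{ has at most }r\text{ eigenvalues below }N/4\text{ whenever }|S|=N.\tag{3}$$

To prove Eq. (3), remove the intercept column if there is one. By interlacing, it is enough to show that fewer than $r$ eigenvalues are now below $N/4$. We may assume that at least $r$ columns remain.

Let $D$ have $r$ columns and $\|D\|\le1$. Then $\|X_SD\|_F^2$ is a quadratic form in the entries of $X_S$ with matrix $F=I_N\otimes DD^\top$, where $\|F\|\le1$ and $\|F\|_F^2\le rN$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds the probability of a deviation $s$ by $2\exp(-c\min(s^2/\|F\|_F^2,\,s/\|F\|))$. Hence
$$\big|\,\|X_SD\|_F^2-N\|D\|_F^2\,\big|\le rN/4\tag{4}$$
fails with probability at most $2e^{-c'rN}$.

The ball $\{\|D\|\le1\}$ has a $0.1$-net of size at most $21^{dr}$, and there are at most $e^{NL}$ sets $S$. For large $C$, Eq. (4) thus holds for all net points and all $S$, except with probability $2e^{-c'rN/2}=O(n^{-2})$.

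On this event the supremum of $\|X_SD\|_F$ over the ball is at most $\sqrt{5rN/4}/0.9<1.25\sqrt{rN}$. Let $U$ have $r$ orthonormal columns, and let $D$ be the nearest net point. Then $\|D\|_F^2\ge0.81r$, so
$$\|X_SU\|_F\ge(\sqrt{0.56}-0.125)\sqrt{rN}>\tfrac12\sqrt{rN}.$$
The $r$ smallest eigenvalues therefore sum to more than $rN/4$, and they cannot all lie below $N/4$. □

### 3.2 Reweighting

Ordinary leverage scores sum to $d$, which would lead to a ratio of order $d$. We use scores that ignore the directions of large variance. For weights $w_i$ on a set $V$ and a small $\mu\in(0,1)$, let
$$M=\mu\Theta+\sum_{i\in V}w_i^2z_iz_i^\top,\qquad\tau_i=w_i^2\,z_i^\top M^{-1}\big(I+(M\Theta^{-1})^d\big)^{-1}z_i.\tag{5}$$

```
1  w_i ← 1 for all i ∈ V;  τ_0 ← 4r/m
2  loop
3     compute the scores τ_i from Eq. (5)
4     if some i has w_i < 1 and τ_i ≤ τ_0 then w_i ← 2 w_i
5     else if some i has τ_i ≥ 8 τ_0 then w_i ← w_i / 2
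6     else return g = Σ w_i z_i
```
**Algorithm 1:** Reweighting the signed predictors. Each step changes one weight.

**Lemma 3** *Let $X$ be $(k,m,r,\Theta)$-spread, let $|V|=m$, and let $z_i=\pm x_i$ for $i\in V$. Algorithm 1 stops within $md\log(2/\mu)$ steps. Its output satisfies $g^\top\Delta>0$ for every $\Delta$ such that $\mu\Delta^\top\Theta\Delta\le\delta^2$ and $z_i^\top\Delta>\delta$ for all but at most $k$ indices $i\in V$.*

**Proof** Change coordinates so that $\Theta=I$. Then $\tau_i=w_i^2z_i^\top\psi(M)z_i$, where $\psi(\lambda)=1/(\lambda(1+\lambda^d))$.

*At most $m/2$ weights are ever below one.* Suppose that this holds at the current step. By (S2), at most $r$ of the eigenvalues $\lambda_j$ of $M$ are below $2$, so
$$\sum_i\tau_i\le\sum_j\frac1{1+\lambda_j^d}\le r+d2^{-d}<2r.$$
A weight is halved only when every weight below one has $\tau_i>\tau_0$. There are then fewer than $2r/\tau_0=m/2$ such weights, so the claim is preserved.

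*The algorithm stops.* The function $f(\lambda)=-\frac1d\log(1+\lambda^{-d})$ has the decreasing derivative $\psi$. Hence $\mathrm{tr}f$ is concave on positive definite matrices, and
$$\mathrm{tr}f(M+s\,w_i^2z_iz_i^\top)\le\mathrm{tr}f(M)+s\tau_i .$$
Doubling a weight corresponds to $s=3$ and halving it to $s=-3/4$. In both cases the potential
$$\mathrm{tr}f(M)+4\tau_0\sum_i\log_2(1/w_i)$$
falls by at least $\tau_0$. It starts below zero and is always at least $-d\log(2/\mu)$. Since $\tau_0\ge4/m$, the step bound follows.

*No $k$ items dominate.* At the end, every $\tau_i<32r/m\le1/(16k)$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ lies in the eigenspaces of $M$ with $\lambda\le1$ and $\Delta_2$ in the others. By Cauchy–Schwarz,
$$(w_iz_i^\top\Delta_1)^2\le\tau_i\,\Delta_1^\top\psi(M)^{-1}\Delta_1\le2\tau_i\,\Delta_1^\top M\Delta_1\le\Delta_1^\top M\Delta_1/(8k).$$
For $|B|\le k$, condition (S1) gives
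$$\sum_{i\in B}(w_iz_i^\top\Delta_2)^2\le\|\Delta_2\|^2/8\le\Delta_2^\top M\Delta_2/8.$$
Put $v_i=w_iz_i^\top\Delta$. Since $m/2>k$, some index has $w_i=1$ and $v_i>\delta$, so $\|v\|^2>\mu\|\Delta\|^2$. Therefore
$$\|v_B\|^2\le\tfrac14\Delta^\top M\Delta=\tfrac14\big(\|v\|^2+\mu\|\Delta\|^2\big)<\tfrac12\|v\|^2 .$$

Let $B$ index the $k$ largest values of $|v_i|$, and let $s$ be the smallest of these values. The last inequality implies $s>0$ and
$$s\|v_B\|_1\le\|v_B\|^2<\|v_{V\setminus B}\|^2\le s\|v_{V\setminus B}\|_1.$$
Thus any $k$ entries carry less than half of $\|v\|_1$. At most $k$ entries are negative, so $g^\top\Delta=\sum_iv_i>0$. □

### 3.3 Approximation ratio

**Theorem 1** *For sub-Gaussian predictors, the following holds with probability $1-O(1/n)$. For all $Y$, $\varepsilon$ and $t$, a deterministic polynomial-time algorithm finds a feasible $\alpha$ with*
$$\mathrm{out}(\alpha)=O\big(d+\mathrm{OPT}\cdot\log(en/\mathrm{OPT})\big).$$

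**Proof** The case $\mathrm{OPT}=0$ is a linear program. Otherwise, assume that Lemma 2 holds for all $k\in[n]$. We run the following procedure for every $k$, with a polynomial time limit, and keep the best result. Consider $k=\mathrm{OPT}$. If $m>n$, then $\alpha=0$ suffices.

Let $\Omega$ be the convex set of all $\alpha'$ with $\|\alpha'\|\le R+1$, with $\|\alpha'\|_1\le t+\delta$, and with residuals at most $\varepsilon+\delta$ on the inliers. It contains a ball of radius $2^{-\mathrm{poly}}$ around $\alpha^*$. Choose $\mu=2^{-\mathrm{poly}}$ such that $4(R+1)^2\mu\,\mathrm{tr}\,\Theta\le\delta^2$.

We run the ellipsoid method. If the centre $\alpha$ violates one of the two norm constraints, that constraint separates it from $\Omega$. Otherwise, if $|V(\alpha)|\ge m$, we apply Algorithm 1 to any $m$ items of $V(\alpha)$. By Eq. (1) and Lemma 3, $g^\top(\alpha'-\alpha)>0$ for all $\alpha'\in\Omega$, so we again have a separating hyperplane. Algorithm 1 uses only rational numbers of polynomial length.

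By the volume of $\Omega$, the ellipsoid method can receive only polynomially many separating hyperplanes (Grötschel et al. 1988, Theorem 3.2.1). It therefore reaches a centre with $\|\alpha\|_1\le t+\delta$ and $|V(\alpha)|<m$. Lemma 1 completes the proof. □

The result extends to leverage points, with a larger additive term.

**Corollary 1** *Take sub-Gaussian predictors with $A=I$, and let an adversary replace $k$ rows. With probability $1-o(1)$ as $d\to\infty$, whenever $\mathrm{OPT}\le k$ a feasible model with $O(\sqrt{nd}+k\log(en/k))$ outliers can be found in polynomial time.*

**Proof** Let $E$ be a large multiple of $\sqrt{nd}+k\log(en/k)$. We may assume that $E$ is a small fraction of $n$. By the singular value bound used for Eq. (2), the original matrix satisfies $\|X^\top X-nI\|\le E/2$, and $\|X_B\|^2\le E/2$ for $|B|\le3k$.

For the observed rows $\tilde x_i$, use semidefinite programming to find $p\in[0,1]^n$ with
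$$\textstyle\sum_i(1-p_i)\le2k,\qquad\sum_ip_i\tilde x_i\tilde x_i^\top\preceq(n+E)I.$$
The indicator of the unchanged rows satisfies both inequalities strictly. Discard the at most $4k$ rows with $p_i<1/2$.

The original rows have lost total weight at most $3k$, through replacement or through $p$. The loss is a convex combination of indicators of sets of size at most $3k$. The unchanged rows hence contribute at least $(n-E)I$ to the weighted sum, and the replaced rows that we keep have Gram matrix at most $4EI$.

Let $m$ be a large multiple of $E$, divisible by four, and let $\Theta=(m/32)I$. Then (S1) holds for the kept rows. Any $m/2$ of them include $m/4$ unchanged rows, so (S2) follows from Eq. (3), whose proof also applies with $N=m/4$. Now use the algorithm of Theorem 1. □

## 4 Constant approximation

With more items we can use higher moments of the signed predictors. If almost all of them lie on one side of a hyperplane, then their moments along its normal cannot be Gaussian. For $h\ge1$ define
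$$\omega_h=\frac{(2h)!!}{(2h+1)!!},\qquad K_h=\frac2{1-\omega_h}.$$
Thus $K_1=6$, $K_2=30/7$ and $K_3=70/19$, and $K_h$ decreases to $2$.

### 4.1 One-sided distributions

The next lemma identifies $1/K_h$ as the smallest mass that can lie on the negative side. Part (a) is the classical Chebyshev–Markov–Stieltjes construction (Szegő 1975, Sect. 3.41). Part (b) is used in Sect. 5.

**Lemma 4** *(a) There is a polynomial $P$ of degree at most $4h$ with $P(z)\le\mathbf 1[z<0]$ for all $z$ and $\mathbb EP(G)=1/K_h$.*

*(b) For every $\zeta\in(0,1)$ there are $a>0$ and a random variable $Z$ with a bounded, compactly supported density, such that $\mathbb EZ^j=\mathbb EG^j$ for $j\le4h+3$ and $\Pr(Z<a)\le1/K_h+\zeta$.*

**Proof** Consider a symmetric tridiagonal matrix with zero diagonal and positive off-diagonal entries $b_1,\dots,b_N$. Its spectral measure at the first coordinate is symmetric and has $N+1$ atoms. The moments are sums over closed walks, so those up to order $2i+1$ depend only on $b_1,\dots,b_i$. By the Hermite recurrence they are Gaussian if $b_j=\sqrt j$ for $j\le i$. For even $N$, solving for the null vector shows that the atom at zero has mass
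$$\Big(\sum_{j=0}^{N/2}\ \prod_{i=1}^jb_{2i-1}^2/b_{2i}^2\Big)^{-1}.\tag{6}$$

(a) Take $N=2h$ and $b_j=\sqrt j$. This is the Gauss quadrature rule, exact up to degree $4h+1$. By induction on $h$, Eq. (6) equals $\omega_h$. The negative atoms thus have total mass $(1-\omega_h)/2=1/K_h$.

Let $P$ equal one at the negative atoms and zero at the others, with $P'=0$ at the non-zero atoms. These $4h+1$ conditions define a polynomial of degree at most $4h$, and $\mathbb EP(G)=1/K_h$.

By Rolle's theorem, $P'$ also vanishes in every gap between consecutive atoms, apart from the gap just left of zero. This accounts for $4h-1$ zeros, so they are simple and there are no others. They alternate between non-zero atoms and points in gaps. Since $P$ decreases across the exceptional gap, its local maxima are exactly the non-zero atoms, and it decreases away from the two outermost atoms. Hence $P\le1$ on $(-\infty,0)$ and $P\le0$ on $[0,\infty)$.

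(b) Put $q=4h+3$. Take $N=2h+2$, with $b_j=\sqrt j$ for $j\le2h+1$ and $b_N$ large. The first $q$ moments are Gaussian, and Eq. (6) tends to $\omega_h$ as $b_N\to\infty$. So we can make the negative mass at most $1/K_h+\zeta/3$. Mix this measure with the Gauss rule on $q+1$ nodes, giving the latter weight $\zeta/3$.

Let $U$ be uniform on $[a,2a]$ and independent of a variable $Z'$ to be chosen. The equations $\mathbb E(Z'+U)^j=\mathbb EG^j$, $j\le q$, determine the moments of $Z'$ recursively, and these tend to the Gaussian moments as $a\to0$. The Vandermonde matrix of the $q+1$ nodes is invertible. We can therefore realise these moments by changing the weights of those nodes in the mixture, by amounts tending to zero.

For small $a$ the weights remain positive and change by at most $\zeta/3$ in total. Take $Z=Z'+U$, and note that $Z<a$ implies $Z'<0$. □

### 4.2 Finding directions

Let $H_j$ be the orthonormal Hermite polynomials. The Hermite tensor $\mathbf H_j(x)$ is the symmetric tensor with $\langle\mathbf H_j(x),u^{\otimes j}\rangle=H_j(u^\top x)$ for unit vectors $u$. It satisfies $\mathbf H_j(-x)=(-1)^j\mathbf H_j(x)$, and $\mathbb E\langle D,\mathbf H_j(x)\rangle^2\le\|D\|_F^2$ for Gaussian $x$. We view tensors of order $j$ as $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrices.

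**Lemma 5** *Fix $h$, $r$, $\beta>0$ and $\theta>2h$. Gaussian predictors with $n\ge d^\theta$ satisfy the following with probability $1-o(1)$ as $d\to\infty$.*

- *(R1) $\|X\|^2\le2n$.*
- *(R2) For every unit vector $u$, at most $\beta n$ items have $|u^\top x_i|\le\beta$.*
- *(R3) $\sum_i|\langle D,\mathbf H_j(x_i)\rangle|\le2n$ for $1\le j\le4h$ and all $D$ of rank at most $r$ with $\|D\|_F\le1$.*

**Proof** Property (R1) follows as in Eq. (2). The slabs in (R2) have probability at most $0.8\beta$ and VC dimension $O(d)=o(n)$, so uniform convergence gives (R2).

For (R3), let $W\ge0$ be the supremum over $D$ of
$$\tfrac1n\textstyle\sum_i|\langle D,\mathbf H_j(x_i)\rangle|-\mathbb E|\langle D,\mathbf H_j(x)\rangle|.$$
The subtracted mean is at most one, so it suffices to show that $\mathbb EW\to0$. Let $S_i=\pm\mathbf H_j(x_i)$ with independent random signs. Symmetrisation and contraction (Ledoux and Talagrand 1991) give $\mathbb EW\le(2\sqrt r/n)\,\mathbb E\|\sum_iS_i\|$.

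For independent centred matrices with dimensions polynomial in $d$, Tropp (2016) proves
$$\mathbb E\Big\|\sum_iS_i\Big\|=O\Big(\sqrt{v\log d}+\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\log d\Big),$$
where $v$ is the larger of $\|\sum_i\mathbb ES_iS_i^\top\|$ and $\|\sum_i\mathbb ES_i^\top S_i\|$.

Applying the second-moment bound to rank-one $D$ gives $v\le nd^{2h}$. By hypercontractivity each entry of $\mathbf H_j$ has $L^p$ norm at most $p^{j/2}$. Taking $p$ of order $\log n$ gives $\mathbb E\max_i\|S_i\|_F^2=O((d\log n)^{4h})$. Both terms are $o(n)$, because $\theta>2h$. □

**Lemma 6** *For $h\ge1$ and $\eta\in(0,1)$ there are constants $r$ and $c\in(0,1)$ with the following property. Assume (R3), and let $z_i=\pm x_i$ for $i\in V$, where $|V|\ge\eta n$. One can compute in polynomial time a list of $O_{h,\eta}(1)$ unit vectors such that, for every unit vector $u$ with*
$$|\{i\in V:z_i^\top u<0\}|\le(1-\eta)|V|/K_h,\tag{7}$$
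*some $e$ in the list has $e^\top u\ge c$.*

**Proof** Let $T_j=|V|^{-1}\sum_{i\in V}\mathbf H_j(z_i)$. Expand the polynomial of Lemma 4(a) as $P=1/K_h+\sum_{j=1}^{4h}p_jH_j$. By Eq. (7), the average of $P(z_i^\top u)$ is at most $(1-\eta)/K_h$. Hence, for some $j$,
$$|\langle T_j,u^{\otimes j}\rangle|\ge\sigma:=\frac{\eta}{K_h\sum_l|p_l|}.$$

Let $r=\lceil16/(\eta\sigma)^2\rceil$, and let $T_j'$ be the best rank-$r$ approximation of $T_j$. Applying (R3) to $T_j'/\|T_j'\|_F$ gives $\|T_j'\|_F\le2/\eta$. It follows that $\|T_j-T_j'\|\le2/(\eta\sqrt r)\le\sigma/2$. As $u^{\otimes j}$ has rank one, $|\langle T_j',u^{\otimes j}\rangle|\ge\sigma/2$.

Reshape $T_j'$ into a $d\times d^{j-1}$ matrix with singular values $s_l$ and left singular vectors $e_l$. Then
$$\sum_ls_l^2\le4/\eta^2,\qquad\sum_ls_l^2(e_l^\top u)^2\ge\sigma^2/4.$$
The terms with $s_l\le\sigma/4$ contribute at most $\sigma^2/16$ to the second sum. There are at most $64/(\eta\sigma)^2$ other terms, and one of them has $(e_l^\top u)^2\ge3\eta^2\sigma^2/64$. We list the vectors $\pm e_l$ of these terms, for every $j\le4h$, and take $c=\min(\eta\sigma/5,1/2)$. □

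### 4.3 The algorithm

Lemma 6 lets us approach $\alpha^*$ by trying a constant number of steps. Reaching precision $\delta$ in this way would create exponentially many candidates, so we prune them. A poor model near $\alpha^*$ must have many items near the edge of its corridor, and only a few well-separated models can have this property.

Let $\Lambda=\lceil2/\sqrt\eta\,\rceil$, $N_0=\lceil8/\eta\rceil$, $\beta=N_0^{-2}$ and $\Gamma=2\Lambda/\beta$. Choose $J$ with $(1-c^2/8)^J(1+\Gamma)\le1/2$. Define the *edge set*
$$E(\alpha,\rho)=\{(i,s)\in[n]\times\{\pm1\}:|s(y_i-\alpha^\top x_i)-\varepsilon|\le\Lambda\rho\},$$
and let $\Pi$ be the Euclidean projection onto $\{\|\alpha\|_1\le t\}$.

```
1   List ← {0};  ρ ← R
2   while ρ · max_i ‖x_i‖ > δ do
3      repeat J times
4         for each α currently in List with |V(α)| ≥ ηn do
5            add Π(α + cρe/2) for each e that Lemma 6 gives for V(α)
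6         ρ ← (1 − c²/8) ρ
7      delete every α with |E(α, ρ)| < ηn/2
8      keep a maximal subset with pairwise distances at least Γρ
9      ρ ← (1 + Γ) ρ
10  among all candidates ever listed, take one minimising |V(α)|
11  return the model that Lemma 1 gives for it
```
**Algorithm 2:** Branching and pruning.

Singular vectors and candidates are computed to polynomially many bits. The slack in Lemma 6 and in line 6 absorbs these errors, and we omit them below.

**Theorem 2** *Fix $h\ge1$, $\theta>2h$ and $\eta\in(0,1)$. For Gaussian predictors with $n\ge d^\theta$, the following holds with probability $1-o(1)$. For all $Y$, $\varepsilon$ and $t$, Algorithm 2 runs in time $O_{h,\eta}(1)\cdot\mathrm{poly}$ and returns a feasible $\alpha$ with*
$$\mathrm{out}(\alpha)\le K_h\cdot\mathrm{OPT}+\eta n.$$

**Proof** Assume (R1)–(R3).

*Running time.* Let $\alpha\ne\alpha'$ survive line 8. A pair $(i,s)$ in both edge sets satisfies
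$$|x_i^\top(\alpha-\alpha')|\le2\Lambda\rho\le\beta\|\alpha-\alpha'\|.$$
By (R2), the two sets share at most $2\beta n$ pairs. If $N_0$ candidates survived, the union of their edge sets would have size at least $N_0\eta n/2-N_0^2\beta n\ge3n$. There are only $2n$ pairs, so fewer than $N_0$ survive.

The list therefore always has size $O_{h,\eta}(1)$. Each pass through the outer loop at least halves $\rho$, and the tensors have at most $d^{4h}\le n^2$ entries.

*Approximation ratio.* Suppose, for a contradiction, that every candidate ever listed has
$$|V(\alpha)|>K_h\mathrm{OPT}+\eta n.\tag{8}$$
We show that the list always contains a model $\alpha$ for which $\Delta=\alpha^*-\alpha$ has norm at most $\rho$. This is true initially.

Consider lines 4–6. If $\|\Delta\|\le\rho/2$, then $\alpha$ itself remains close enough. Otherwise, Eqs. (1) and (8) show that the number of $i\in V(\alpha)$ with $z_i^\top\Delta<0$ is at most
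$$\mathrm{OPT}\le(1-\eta)|V(\alpha)|/K_h.$$
Lemma 6 supplies an $e$ with $e^\top\Delta\ge c\|\Delta\|$, and
$$\|\Delta-c\rho e/2\|^2\le\|\Delta\|^2-c^2\rho\|\Delta\|+c^2\rho^2/4\le(1-c^2/4)\rho^2<(1-c^2/8)^2\rho^2.$$
The projection $\Pi$ does not increase the distance to $\alpha^*$.

Next consider line 7. By Eq. (8), $V(\alpha)$ contains at least $\eta n$ inliers. For each of them, with $s$ the sign of its residual,
$$0<s(y_i-\alpha^\top x_i)-\varepsilon\le|x_i^\top\Delta|.$$
By (R1), at most $2n/\Lambda^2\le\eta n/2$ items have $|x_i^\top\Delta|>\Lambda\rho$. So $|E(\alpha,\rho)|\ge\eta n/2$, and $\alpha$ is not deleted. Line 8 keeps a model within $\Gamma\rho$ of $\alpha$, which line 9 accounts for.

When the loop ends, some candidate has $|x_i^\top\Delta|\le\delta$ for all $i$. Its set $V(\alpha)$ contains no inlier, which contradicts Eq. (8). Lemma 1 now gives the claim. □

## 5 Lower bounds

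We construct pairs of distributions on datasets in which the predictors are exactly Gaussian but the optima differ by the ratios in Table 1. An algorithm with a better ratio would tell the two apart by counting the outliers of its own output. Throughout this section $t=\infty$.

### 5.1 Hidden models

Let $\nu$ be a density whose first $2\ell-1$ moments are Gaussian. Let $p_1,p_2\ge0$ satisfy $(p_1+p_2)\nu\le\varphi$, and fix distinct response values $y^{(0)},y^{(1)},y^{(2)}$.

For a unit vector $u$, an item is drawn from $\mathbb P_u$ as follows. The predictor $x$ is Gaussian. The response is $y^{(s)}$ with probability $p_s\nu(u^\top x)/\varphi(u^\top x)$ for $s=1,2$, and otherwise it is $y^{(0)}$. Given the response $y^{(1)}$ or $y^{(2)}$, the projection $u^\top x$ then has density $\nu$.

Under $\mathbb P$ we choose $u$ uniformly and draw $n$ independent items from $\mathbb P_u$. Under $\mathbb Q$ the items have the same two marginals, but the responses are independent of the predictors. We call $(\mathbb P,\mathbb Q)$ a *hidden pair of order $\ell$*.

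The next lemma is a standard calculation (cf. Damian et al. 2024), included for completeness.

**Lemma 7** *Consider a hidden pair of order $\ell$. Let $n\le d^\theta$ with $\theta<\ell$, let $0<c<1-\theta/\ell$, and let $d\to\infty$.*

*(a) If $f(X,Y)$ is, for each $Y$, a polynomial of degree at most $d^c$ in $X$, then $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$.*

*(b) If $f(x,y)\in[0,1]$ is a function of one item, then $|\mathbb E_{\mathbb P_u}f-\mathbb E_{\mathbb Q}f|\le n^{-1/2}$ for all but a $2^{-d^c}$ fraction of the directions $u$.*

**Proof** By the moment condition, the likelihood ratio of one item has the expansion
$$L_u(x,y)=1+\sum_{j\ge2\ell}a_j(y)H_j(u^\top x).$$
There are at most three responses, so $\mathbb E_{\mathbb Q}L_u^2=\sum_y\mathbb E[\Pr(y\mid x)^2]/\Pr(y)\le3$. Thus the numbers $\lambda_j=\mathbb Ea_j(y)^2$ sum to at most $2$, and
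$$\chi(u,u'):=\mathbb E_{\mathbb Q}(L_u-1)(L_{u'}-1)=\sum_{j\ge2\ell}\lambda_j(u^\top u')^j.$$
For independent uniform $u,u'$ we have $\mathbb E(u^\top u')^{2i}\le(2i/d)^i$.

(a) Let $D=\lfloor d^c\rfloor$ and $\lambda_0=1$, with $\lambda_j=0$ for $0<j<2\ell$. Project $d\mathbb P/d\mathbb Q-1$ onto the functions of degree at most $D$ in $X$. The squared norm of the projection is
$$\mathbb E\sum_{0<j_1+\dots+j_n\le D}\ \prod_{i=1}^n\lambda_{j_i}(u^\top u')^{j_i}\le\sum_{s=1}^D(2n)^s\,\mathbb E(u^\top u')^{2\ell s}\le\sum_{s\ge1}\big(2n(2\ell D/d)^\ell\big)^s=o(1),$$
where $s$ counts the non-zero $j_i$. Cauchy–Schwarz gives the claim.

(b) Let $s=\lceil d^c\rceil$. Again by Cauchy–Schwarz,
$$\mathbb E_u(\mathbb E_{\mathbb P_u}f-\mathbb E_{\mathbb Q}f)^{2s}=\big\langle f^{\otimes2s},\mathbb E_u(L_u-1)^{\otimes2s}\big\rangle\le(\mathbb E\chi^{2s})^{1/2}\le\big(2(4\ell s/d)^\ell\big)^s.$$
Markov's inequality bounds the exceptional fraction by $(2n(4\ell s/d)^\ell)^s\le2^{-s}$. □

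Part (a) says that low-degree tests cannot separate the pair. By (b), a statistical query oracle with accuracy $n^{-1/2}$ can answer as under $\mathbb Q$, unless it receives $2^{\Omega(d^c)}$ queries. We call a pair with both properties *indistinguishable*.

### 5.2 Hard responses

**Theorem 3** *Let $n=\lfloor d^\theta\rfloor$ with $\theta>1$. In each of the following cases, and for every sufficiently small $\eta>0$, there are a tolerance $\varepsilon$ and an indistinguishable hidden pair such that, with probability $1-o(1)$,*
$$\mathrm{OPT}\le\eta n\ \text{ under }\mathbb P,\qquad\mathrm{OPT}\ge K\eta n\ \text{ under }\mathbb Q.$$

- *(a) $\theta<2$ and $K=\frac1{18}\log(1/\eta)$.*
- *(b) $\theta<2h+2$ with $h\ge1$, and $K$ is any fixed number below $K_h$.*

**Proof** Let $Z$ have density $\nu$, supported in $[-B,B]$, and let $a>0$ and $\varepsilon>B$. We use the responses
$$y^{(0)}=0,\qquad y^{(1)}=\varepsilon+a,\qquad y^{(2)}=\varepsilon-B.$$
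An item with response $y^{(1)}$ is within tolerance exactly when $a\le\alpha^\top x\le2\varepsilon+a$. For $y^{(2)}$ the condition is $-B\le\alpha^\top x\le2\varepsilon-B$.

Under $\mathbb P_u$, an item is therefore an outlier of the model $\alpha=u$ with probability at most
$$p_1\Pr(Z<a)+\Pr(|G|>\varepsilon).\tag{9}$$
Under $\mathbb Q$, it is an outlier of a model of norm $\sigma$ with probability at least
$$p_1\Pr(\sigma G<a)+p_2\Pr(\sigma G<-B).\tag{10}$$
The outlier sets have VC dimension $O(d)=o(n)$. Hence $\mathrm{out}(\alpha)/n$ converges to the outlier probability uniformly in $\alpha$, and it remains to compare Eqs. (9) and (10).

(a) For a parameter $b\ge2$, set
$$a=\frac1{8b},\qquad v=1-\frac{a^2}3,\qquad b'=\frac{(b-2a)v}{v-1/4},$$
so that $b\le b'\le1.34b$. Let $Z'$ take the values $-b$, $2a$ and $b'$ with the respective weights
$$\frac{v+2ab'}{(b+2a)(b+b')},\qquad\frac{bb'-v}{(b+2a)(b'-2a)},\qquad\frac{v-1/4}{(b+b')(b'-2a)}.$$
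The weights are positive. They are the Lagrange weights for total mass one, mean zero and second moment $v$. The identity $\mathbb E(Z'+b)(Z'-2a)(Z'-b')=0$ and the choice of $b'$ then give $\mathbb EZ'^3=0$.

Let $Z=Z'+U$, with $U$ independent and uniform on $[-a,a]$. The first three moments of $Z$ are Gaussian. Its density is at most $4b$, it is supported in $[-B,B]$ for $B=2b$, and
$$\Pr(Z<a)=\Pr(Z'=-b)<1/b^2.$$

We may thus take $p_1=\varphi(2b)/(4b)$ and $p_2=0$. This gives a hidden pair of order $2$, so Lemma 7 applies. Choose $\varepsilon$ with $\Pr(|G|>\varepsilon)\le p_1/b^2$, and put $\eta=2p_1/b^2$. As $b$ varies, $\eta$ takes every sufficiently small value, and $\log(1/\eta)\le3b^2$. Now Eq. (9) is less than $\eta$, whereas Eq. (10) is at least $p_1/2=\eta b^2/4>K\eta$.

(b) Choose $\zeta\in(0,1/4)$ with $(1-2\zeta)/(1/K_h+3\zeta)\ge K$, and take $Z$ and $a$ from Lemma 4(b). Fix $p_2>0$ with $2p_2\nu\le\varphi$, and fix $\sigma_0>0$ with $\Pr(\sigma_0G<a)=1-\zeta$. Let $p_1$ be any positive number at most $p_2\Pr(\sigma_0G<-B)$. This gives a hidden pair of order $2h+2$, so Lemma 7 applies.

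If $\sigma\le\sigma_0$, the first term of Eq. (10) is at least $(1-\zeta)p_1$. If $\sigma>\sigma_0$, the second term is at least $p_1$. Choose $\varepsilon$ with $\Pr(|G|>\varepsilon)\le\zeta p_1$, so that Eq. (9) is at most $(1/K_h+2\zeta)p_1$. The claim follows with $\eta=(1/K_h+3\zeta)p_1$. □

For $\theta<2$, any guarantee $c\cdot\mathrm{OPT}\log(en/\mathrm{OPT})+o(n)$ with $c<1/18$ would separate a pair from (a). For $\theta<2h+2$, replacing $K_h$ by a smaller constant in Theorem 2 would separate a pair from (b). In this sense every row of Table 1 is optimal.

The fixed tolerance matters here. In these instances the model $\alpha=0$ fits every item at tolerance $\varepsilon+a$, so a guarantee at a slightly wider tolerance does not detect the difficulty.

## 6 Conclusions

Random predictors make robust regression via error tolerance approximable at the requested tolerance, whatever the responses are. For Gaussian predictors the ratio is logarithmic below $d^2$ items and falls to $6$ above that size. It then changes only at $d^4,d^6,\dots$, and within the two restricted models it never reaches $2$. This differs from learning halfspaces, where ratios arbitrarily close to one are possible.

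The results have limits. The upper bounds are informative only when the optimal model fits most of the data, and the algorithms are not designed for practical speed. We have not determined the ratio when $\theta$ is exactly an even integer. Low-degree lower bounds can also mispredict the power of general algorithms (Jia and Vijayaraghavan 2026), so a reduction from a standard hardness assumption would strengthen Theorem 3. It remains open whether the ratio $6$ can be reached in time polynomial in $1/\eta$.
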